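# A short proof that standard imsets characterize equivalence of Bayesian networks

Claude

*Autonomous unpublished manuscript*

A Bayesian network model can be encoded by an integral vector, the *standard structural imset* of its acyclic directed graph (DAG). The main theorem of [Studený 2002] says that two DAGs are equivalent exactly when these vectors coincide.

This note gives a short proof of that theorem from the definitions. For equivalence of *statistical models* over non-trivial sample spaces, the idea is to take the logarithm of the factorization formula and evaluate it at *parity distributions*. No separation criterion is needed for this.

Equivalence in the sense of *d-separation* is treated separately, with no assumption on sample spaces. Here a single cancellation in the imset locates an arrow that can be reversed. Neither argument uses skeletons and immoralities, or the soundness or completeness of d-separation.

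## Bayesian networks

Let $G$ be a DAG over a finite non-empty set $N$.

- $pa(i)$ is the set of parents of $i$, and $fa(i)=\{i\}\cup pa(i)$. The graph is shown as a subscript when necessary.
- A *causal ordering* lists the nodes so that parents precede their children.
- Every node counts as its own descendant.

**A. Factorization.** Let $\mathbf X_i$, $i\in N$, be measurable spaces. Call $\mathbf X_i$ *non-trivial* if it has a measurable subset other than $\emptyset$ and $\mathbf X_i$.

Let $P$ have a density $f$ with respect to a product $\mu$ of $\sigma$-finite measures. Its marginal densities are denoted by $f_A$, with $f_\emptyset=1$. They are positive and finite $P$-almost surely. The conditional density $f(x_i|x_{pa(i)})$ is $f_{fa(i)}/f_{pa(i)}$ where the denominator is positive and finite, and a fixed probability density elsewhere. The model $\mathcal M(G)$ consists of those $P$ for which, with some such $\mu$,

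$$f(x_N)=\prod_{i\in N}f(x_i|x_{pa(i)})\qquad \mu\text{-almost everywhere}.$$

**B. Conditional independence.** A path is a sequence of distinct nodes in which consecutive nodes are adjacent. A node of a path is a *collider* if two arrows of the path point to it.

- A path is *active* given $C\subseteq N$ if each of its colliders has a descendant in $C$ and none of its other nodes lies in $C$.
- $\mathcal I(G)$ is the class of disjoint triplets $\langle A,B|C\rangle$ such that no path from $A$ to $B$ is active given $C$. This is *d-separation* [Pearl 1988].
- $\mathcal M_{ci}(G)$ is the class of distributions satisfying $A\perp\!\!\!\perp B\,|\,C$ for all $\langle A,B|C\rangle\in\mathcal I(G)$.

No relation between $\mathcal M(G)$ and $\mathcal M_{ci}(G)$ will be assumed.

## Earlier proofs

The theorem is stated without proof in [Studený 2002]. It appears as Corollary 7.1 in [Studený 2005], where it rests on the theory of structural imsets and on the description of equivalence by arrow reversals [Chickering 1995].

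The shortest route that I know from the literature has two steps. First, one transforms the standard imset into the *characteristic imset*, which carries the same information as the skeleton and the immoralities [Hemmecke et al. 2010]. Second, one applies the theorem of [Verma Pearl 1991] that these two features characterize $\mathcal I(G)$.

The work then lies in the second step. Its proof in [Kočka et al. 2001] uses three lemmas on separation, an induction with a case analysis of immoralities, and the invariance of $\mathcal I(G)$ under certain reversals. Passing from $\mathcal I(G)$ to $\mathcal M(G)$ requires, in addition, the equivalence of Markov properties [Lauritzen et al. 1990] and distributions that distinguish different independence models.

The proof below keeps the transformation from the first step and does without the Verma–Pearl theorem. All citations from here on are attributions only.

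## Standard structural imsets

Let $\delta_A$ be the function on subsets of $N$ that equals $1$ at $A$ and $0$ elsewhere. The standard structural imset of $G$ is

$$u_G=\delta_N-\delta_\emptyset+\sum_{i\in N}\bigl(\delta_{pa(i)}-\delta_{fa(i)}\bigr).$$

**Theorem 1** For DAGs $K$ and $L$ over $N$, the following two conditions are equivalent:

1. $u_K=u_L$,
2. $\mathcal I(K)=\mathcal I(L)$.

If all sample spaces are non-trivial, they are also equivalent to each of the following:

3. $\mathcal M(K)=\mathcal M(L)$,
4. $\mathcal M_{ci}(K)=\mathcal M_{ci}(L)$.

Call $i$ a *head* of a set $S$ in $G$ if $i\in S\subseteq fa(i)$, and put

$$p_G(S)=\sum_{A\supseteq S}u_G(A).$$

The function $1-p_G$ is the characteristic imset, and the next fact is from [Hemmecke et al. 2010].

**Observation 1** For non-empty $S$, one has $p_G(S)=0$ if $S$ has a head, and $p_G(S)=1$ otherwise. Hence $u_K=u_L$ iff the same sets have heads in $K$ and in $L$.

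*Proof.* The term $\delta_N-\delta_\emptyset$ contributes $1$ to $p_G(S)$. The term of a node $i$ contributes $-1$ if $i$ is a head of $S$, and $0$ otherwise. There is at most one head, since two heads would be parents of each other. Finally, $p_G(\emptyset)=0$, and $p_G$ determines $u_G$ by downward induction, because $u_G(S)=p_G(S)-\sum_{A\supsetneq S}u_G(A)$. ∎

## Equivalence of DAGs I: factorization

The first step is an instance of the product formula for imsets [Studený 1993]. Its relevance to uniqueness of standard imsets is also remarked on in [Johnson Semnani 2025].

**Observation 2** A distribution $P$ with density $f$ belongs to $\mathcal M(G)$ iff

$$\sum_{A\subseteq N}u_G(A)\,\ln f_A=0\qquad P\text{-almost surely}.\tag{1}$$

The choice of the dominating product measure is immaterial.

*Proof.* Put $g=\prod_i f(x_i|x_{pa(i)})$. Integrating out the variables in reverse causal order gives $\int g\,d\mu=1$. The sum in (1) is $\ln f-\ln g$, so (1) says that $f=g$ almost everywhere on $\{f>0\}$. Both functions are non-negative with integral $1$, so this means $f=g$ almost everywhere.

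For the last claim, compare $\mu$ and $\mu'$ through the product of the measures $\mu_i+\mu_i'$. Passing to this product adds a term $\sum_{i\in A}h_i(x_i)$ to each $\ln f_A$. These terms cancel in (1), since $p_G(\{i\})=0$. ∎

Now let the sample spaces be non-trivial. Choose probability measures $\nu_i$ and measurable functions $s_i:\mathbf X_i\to\{-1,+1\}$ with $\int s_i\,d\nu_i=0$. For example, put mass $\frac12$ on each of two points separated by a measurable set.

For non-empty $S\subseteq N$, the *parity distribution* $P_S$ has the density

$$f=1+\tfrac12\prod_{i\in S}s_i(x_i)$$

with respect to the product of the $\nu_i$. Integrating out any variable in $S$ removes the product term. Therefore

$$f_A=f\ \text{ if } S\subseteq A,\qquad f_A=1\ \text{ otherwise}.\tag{2}$$

Such distributions are familiar examples in the theory of imsets [Studený 2005]. Interaction terms at the uniform distribution are also used to compare graphical models locally in [Evans 2020].

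**Proof of 1 ⇔ 3.** Condition (1) involves $G$ only through $u_G$, so $u_K=u_L$ implies $\mathcal M(K)=\mathcal M(L)$.

Conversely, by (2), the sum in (1) for $P_S$ equals $p_G(S)\ln f$, and $\ln f$ never vanishes. Thus

$$P_S\in\mathcal M(G)\iff p_G(S)=0\iff S\text{ has a head in }G.$$

So $\mathcal M(G)$ determines which sets have heads, and by Observation 1 it determines $u_G$. ∎

This proves the theorem for models defined by factorization. The remaining two sections of the proof concern definition B.

## Equivalence of DAGs II: from separation to the imset

Say that $\langle A,B|C\rangle$ *splits* $S$ if $S\subseteq A\cup B\cup C$ and $S$ meets both $A$ and $B$. A version of the next fact for maximal ancestral graphs is in [Hu Evans 2020].

**Observation 3** A non-empty set $S$ has no head in $G$ iff some triplet in $\mathcal I(G)$ splits it.

*Proof.* Suppose that $S$ has a head $i$ and is split by $\langle A,B|C\rangle$. Pick $a\in S\cap A$ and $b\in S\cap B$. According as $i$ lies in $A$, $B$ or $C$, the path $i\leftarrow b$, $a\to i$ or $a\to i\leftarrow b$ is active. So the triplet is not in $\mathcal I(G)$.

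Suppose that $S$ has no head. Let $a$ be its last node in a causal ordering, and let $B$ consist of the nodes before $a$ that are not its parents. Then $\langle\{a\},B|pa(a)\rangle$ splits $S$. Consider a path from $a$ to $B$. If it starts with $a\leftarrow v$, then $v$ is a non-collider in $pa(a)$. If it starts with $a\to v$, it has a collider, since it ends at a node earlier than $a$. The first collider is a descendant of $a$, so it has no descendant in $pa(a)$. In neither case is the path active. ∎

**Proof of 2 ⇒ 1 and 2 ⇒ 4 ⇒ 1.** Observations 3 and 1 give 2 ⇒ 1, and 2 ⇒ 4 holds by definition.

By (2), the identity $f_{A\cup B\cup C}\,f_C=f_{A\cup C}\,f_{B\cup C}$, which expresses $A\perp\!\!\!\perp B\,|\,C$, fails for $P_S$ exactly when $\langle A,B|C\rangle$ splits $S$. By Observation 3, $P_S\in\mathcal M_{ci}(G)$ iff $S$ has a head. Observation 1 now gives 4 ⇒ 1. ∎

## Equivalence of DAGs III: from the imset to separation

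An arrow $a\to b$ is *covered* if $pa(b)=fa(a)$. It is well known that reversing it preserves $\mathcal I(G)$. In [Chickering 1995] this is deduced from the Verma–Pearl theorem, and [Kočka et al. 2001] outline a proof by minimal dependence complexes. Here is a direct argument.

**Observation 4** If $G'$ arises from $G$ by reversing a covered arrow $a\to b$, then $G'$ is a DAG, $u_{G'}=u_G$ and $\mathcal I(G')=\mathcal I(G)$.

*Proof.* Put $Q=pa_G(a)$ and $D=\{a,b\}$. In both graphs, each node of $D$ has $Q$ as its set of parents outside $D$. Moving $b$ immediately before $a$ turns a causal ordering of $G$ into one of $G'$. In both imsets, the terms of $a$ and $b$ add up to $\delta_Q-\delta_{Q\cup D}$. This proves the first two claims.

A segment $q\to a\to b$ can be shortened to $q\to b$, and $b\to a$ in $G'$. Hence:

($*$) Every $G$-descendant of a node $z\notin D$ is a $G'$-descendant of $z$. Every $G$-descendant of $a$ or $b$ is a $G'$-descendant of $b$.

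The arrow $b\to a$ is covered in $G'$. By symmetry, it suffices to turn a path that is active given $C$ in $G$ into one with the same ends that is active given $C$ in $G'$. If the path avoids $D$, it stays active by ($*$).

Otherwise, let $x$ and $y$ be its first and last nodes in $D$, possibly equal. Let $v$ be the node just before $x$ and $w$ the node just after $y$, treating a missing node as not in $Q$. If $v\notin Q$, then $x$ is an end node or the path contains $v\leftarrow x$, so $x\notin C$. Likewise, $w\notin Q$ implies $y\notin C$. Replace the stretch from $x$ to $y$ as follows.

- If $v,w\notin Q$, join $x$ to $y$ directly, or keep the single node if $x=y$.
- If only $v\in Q$, use $v\to y$. If only $w\in Q$, use $x\leftarrow w$.
- If $v,w\in Q$, use $v\to b\leftarrow w$.

In the first two cases, the nodes of $D$ on the new path are non-colliders outside $C$. In the third case, the old stretch contained a collider, and its first collider was a descendant of $x$. So $b$ has a descendant in $C$ in $G'$, by ($*$). All other remaining nodes keep their status as colliders or non-colliders, and ($*$) shows that the new path is active. ∎

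**Proof of 1 ⇒ 2.** Number the nodes $1,\dots,n$ in a causal ordering of $L$. Let $u_K=u_L$ and $K\neq L$, and take the largest node $a$ with $pa_K(a)\neq pa_L(a)$. Cancelling the terms of larger nodes gives

$$\sum_{i\le a}\bigl(\delta_{pa_K(i)}-\delta_{fa_K(i)}\bigr)=\sum_{i\le a}\bigl(\delta_{pa_L(i)}-\delta_{fa_L(i)}\bigr).$$

Evaluate both sides at $F=fa_K(a)$. The only set on the right that contains $a$ is $fa_L(a)\neq F$, so the right side vanishes. On the left, the term $-\delta_{fa_K(a)}$ must therefore be cancelled. Hence

$$pa_K(b)=fa_K(a)\qquad\text{for some } b<a.$$

Thus $a\to b$ is a covered arrow of $K$ that points against the numbering. Reverse it. By Observation 4, we get a DAG with the same imset and the same independence model, and it has one arrow fewer pointing against the numbering. This step is available until we reach $L$, and it can be taken only finitely often. Therefore $\mathcal I(K)=\mathcal I(L)$. ∎

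This completes the proof of Theorem 1.

Induction on wrongly directed arrows goes back to [Chickering 1995], where the covered arrow is found by an analysis of immoralities. A related reduction along a fixed ordering is used in [Johnson Semnani 2025, Proposition 3.4], for integral vectors that need not encode graphs. The cancellation above finds the arrow in the DAG itself.

## Conclusions

The proof shows that

- over non-trivial sample spaces, membership of the parity distributions in a Bayesian network model determines its standard imset;
- for models defined by factorization, the only graphical facts needed are that a causal ordering exists and that two nodes cannot be parents of each other;
- for d-separation, one coordinate of the equation $u_K=u_L$ supplies each reversal, so the transformational characterization of [Chickering 1995] follows as a by-product.

The equivalence of conditions 1, 3 and 4 persists if the models are restricted to any class of distributions containing the $P_S$ for some choice of $\nu_i$ and $s_i$. One example is the class of strictly positive distributions on finite sample spaces with at least two points each. In any other framework where equality of models means $\mathcal I(K)=\mathcal I(L)$, the equivalence 1 ⇔ 2 gives the theorem.

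The auxiliary statements are known in substance, as indicated. What this note contributes is their direct combination: the parity test replaces the passage through Markov properties, and the cancellation and path replacement take the place of the Verma–Pearl theorem.

## Literature

- D.M. Chickering: A transformational characterization of equivalent Bayesian network structures, in *Uncertainty in Artificial Intelligence* 11 (1995) 87-98.
- R.J. Evans: Model selection and local geometry, *Annals of Statistics* 48 (2020); arXiv:1801.08364.
- R. Hemmecke, S. Lindner, M. Studený: Learning restricted Bayesian network structures, arXiv:1011.6664 (2010).
- Z. Hu, R.J. Evans: Faster algorithms for Markov equivalence, in *Uncertainty in Artificial Intelligence* 36 (2020).
- J. Johnson, P. Semnani: Characteristic imsets for cyclic linear causal models and the Chickering ideal, arXiv:2506.13407 (2025).
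- T. Kočka, R.R. Bouckaert, M. Studený: On characterizing inclusion of Bayesian networks, in *Uncertainty in Artificial Intelligence* 17 (2001); arXiv:1301.2282.
- S.L. Lauritzen, A.P. Dawid, B.N. Larsen, H.-G. Leimer: Independence properties of directed Markov fields, *Networks* 20 (1990) 491-505.
- J. Pearl: Probabilistic Reasoning in Intelligent Systems, Morgan Kaufmann 1988.
- M. Studený: Description of conditional independence structures by means of imsets: a connection with product formula validity, in *Uncertainty in Intelligent Systems*, Elsevier 1993, 179-194.
- M. Studený: An algebraic approach to learning Bayesian networks, Seventh Valencia International Meeting on Bayesian Statistics, Tenerife 2002.
- M. Studený: Probabilistic Conditional Independence Structures, Springer 2005.
- T. Verma, J. Pearl: Equivalence and synthesis of causal models, in *Uncertainty in Artificial Intelligence* 6, Elsevier 1991, 220-227.
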